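# THE SIZE OF OPTIMAL HORIZONTAL FLOWS IN A CONTINUOUS-TIME NETWORK WITH PIECEWISE CONSTANT SUPPLY RATES

Claude

*Autonomous unpublished manuscript*

## Section 1. Introduction and Review of the Literature.

In this paper we ask how often the inventories in an optimal continuous-time network flow have to change their slope. The setting is the problem that Joneja and Roundy derived from job shop scheduling. Each of the $N$ nodes of a directed network $\mathcal G$ is stretched into a time interval, called a bar. Material can be stored on a bar (horizontal flow) or sent along an arc (vertical flow). There are no capacities and no time lags. The goal is to meet all demands with the least initial stock. We assume throughout that the supply and demand rates are piecewise constant, with $B$ pieces in all.

For trees, Joneja and Roundy compute an optimal flow of size $O(NB)$, and they suggest that some optimal flow might fit in linear space. If the vertical flows must be listed arc by arc, this fails for a trivial reason (Example 1). On a tree, however, the horizontal flows determine the vertical ones, so the quantity that matters is the number of breakpoints of the horizontal flows. Their algorithm can create on the order of $NB$ of these, even on a path (Example 2).

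Let $\beta^*(\mathcal G,B)$ be the number of such breakpoints that the most economical optimal flow has, for the worst data with at most $B$ pieces. We prove the following.

1. **Structure.** On every network some optimal flow is generated by a priority list that does not change over time. In this flow the inventory on a bar is convex wherever that bar's own net supply rate does not fall. The inventories are therefore positive on at most $B+2N$ intervals in all (Theorem 1).

2. **Trees.** For every tree, every orientation of its arcs and every $B\ge 10N$,
$$\tfrac1{40}\,\mathrm{str}(\mathcal G)\,B\ \le\ \beta^*(\mathcal G,B)\ \le\ 19\,\mathrm{str}(\mathcal G)\,B ,$$
where $\mathrm{str}(\mathcal G)\le 1+\log_2N$ is the Strahler number (Theorems 2 and 3). The answer is thus $\Theta(B)$ for paths and $\Theta(B\log N)$ for complete binary trees. A family of trees always admits horizontal flows of linear size if and only if its Strahler numbers are bounded.

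3. **Networks with cycles.** For every network, $\beta^*(\mathcal G,B)\le 4\,\mathrm{td}(\mathcal G)\,B$, where $\mathrm{td}$ is the treedepth (Theorem 2). This is $O(\kappa B\log N)$ for treewidth $\kappa$, and $O(B\sqrt N)$ for planar networks. For $B\geq 10N$, the treewidth bound is attained up to a constant factor by arbitrarily large networks, and some networks of degree four need $\Omega(NB/\log N)$ breakpoints (Theorem 4).

These are results on the size of solutions. The small flows can be computed with polynomially many arithmetic operations, but we do not claim to improve the running time of Joneja and Roundy. The lower bounds apply to flows written as lists of breakpoints or as sums of path flows. They cannot apply to arbitrary encodings, since the input is itself an encoding.

### Review of the Literature.

Continuous-time maximum flows with storage go back to Anderson, Nash and Philpott (1982). Ogier (1988) and Fleischer (2001) treat piecewise constant capacities with zero transit times, and Chawla and Sheridan (2026) treat uniform transit times. Copying every node at every time at which any datum changes gives $O(NB)$ breakpoints for our problem. We know of no better upper bound in the literature, even for trees, and of no superlinear lower bound for the inventories.

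Fleischer and Skutella (2007) show that storage at intermediate nodes is unnecessary when the data do not vary in time, and Chen et al. (2026) extend this to flows with gains. Their models include transit times. The convexity statement in Theorem 1 is an analogue for time-varying supplies without transit times.

Several of our tools are borrowed. Static flows that serve sinks in priority order are due to Megiddo (1974), and Lemma 2 goes back to Shapley (1961) and Topkis (1978). Hoppe and Tardos (2000) split terminals so that a single priority order delivers prescribed amounts. The same idea is the rate splitting of Rimoldi and Urbanke (1996), and Lemma 3 is a version of it. The lower bounds use the bit-reversal order, as Wilber (1989) does for search trees, and the bitonic merger of Batcher (1968). What we add is the reduction of the flow problem to one priority list, the count of the rate changes that such a list produces, and a method for forcing breakpoints in every optimal flow.

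### Overview of the Paper.

Section 2 states the problem and defines the size of a flow. Section 3 collects facts about cuts. Section 4 constructs the priority flow, and Section 5 counts its breakpoints. Section 6 proves the lower bounds, and Section 7 lists what remains open.

## Section 2. Problem Formulation and Preliminaries.

Let $\mathcal G=(\mathcal N,\mathcal A)$ be any finite directed graph. Paths and connectivity ignore the directions of the arcs unless we say otherwise. Each node $n$ has a continuous, piecewise linear cumulative net supply $s(n,t)$ on $[0,T]$, with $s(n,0)=0$. The total number of linear pieces is $B$, so $B\ge N$. The problem is

$$\text{(P)}\qquad \min:\ \sum_n\,[x(n,0)+x(n,T)]$$

$$\text{st:}\quad s(n,t)+\sum_{(m,n)\in\mathcal A}y(m,n,t)-\sum_{(n,m)\in\mathcal A}y(n,m,t)=x(n,t)-x(n,0)\quad\forall\,n,t,\tag{1}$$

$$x(n,t)\ge0,\qquad y(m,n,0)=0,\qquad y(m,n,\cdot)\text{ non-decreasing}.\tag{2}$$

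The flows we construct are continuous and piecewise linear. Our lower bounds hold for all optimal solutions of (P), continuous or not. Adding (1) over the nodes gives

$$\sum_n x(n,t)=\sum_n x(n,0)+\sum_n s(n,t),\tag{3}$$

so (P) amounts to minimizing the initial stock $\sum_n x(n,0)$.

A *breakpoint* of a function is a time in $(0,T)$ that has no neighborhood on which the function is affine. Let $\beta(x)$ be the sum over $n$ of the number of breakpoints of $x(n,\cdot)$. Define

$$\beta^*(\mathcal G,B)=\max_{s}\ \min\{\beta(x): (x,y)\text{ is optimal for (P)}\},$$

where $s$ ranges over all data with at most $B$ pieces.

On a tree, adding (1) over the nodes on one side of an arc expresses the flow on that arc in terms of $s$ and $x$. So $x$ is a complete description of the flow.

The measure $\beta$ also governs descriptions by paths. Call a constant-rate flow along a path during a time interval a *stream*, and count it negatively on backward arcs. If $y$ is a sum of $L$ streams, then (1) gives $\beta(x)\le B+4L$. Conversely, on a tree a continuous piecewise linear flow is a sum of at most $B+\beta(x)$ streams. To see this, fix a root, and start a stream from $n$ to the root at time $0$ and at each breakpoint of $s(n,\cdot)-x(n,\cdot)$.

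**Example 1.** Take the directed path $1\to2\to\dots\to N$. Let $s(1,\cdot)$ be increasing with $b$ breakpoints, let $s(N,\cdot)=-s(1,\cdot)$, and let all other supplies be zero. The optimal cost is zero, so (3) forces $x\equiv0$. Every arc then carries $y=s(1,\cdot)$, and the vertical flows have $(N-1)b$ breakpoints.

**Example 2.** Take the path with arcs $(n+1,n)$ and root $N$. Let $s(1,\cdot)$ have slope $1$ for one time unit and slope $-1$ for three, repeated $b$ times. For $n>1$ let $s(n,t)=\varepsilon t$, where $\varepsilon=1/(2N)$. By induction, the net supply function that the algorithm of Joneja and Roundy forms at bar $n>1$ equals $\min\{\varepsilon t,\ 2-t+(n-1)\varepsilon t\}$ in the first period. This function rises and then falls below zero, and the pattern repeats in each period. So the algorithm builds up and exhausts a stock $b$ times on every bar $n<N$.

We need two graph parameters. Root a tree at any node. A node without children has *order* 1. The order of any other node is the largest order of its children, plus one if two children attain it. The *Strahler number* $\mathrm{str}(\mathcal G)$ is the order of the root. Our results hold for every choice of root.

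The *treedepth* $\mathrm{td}(\mathcal G)$ is the least number of levels in a rooted forest on $\mathcal N$ in which every arc joins a node to one of its ancestors. It is $O(\kappa\log N)$ for treewidth $\kappa\geq1$ (Bodlaender et al. 1995). It is $O(\sqrt N)$ for planar graphs, by the separator theorem of Lipton and Tarjan (1979).

### Notation

- $v(U)$: the sum of the components of the vector $v$ over the set $U$.
- $\mathbf 1_n$: the unit vector of node $n$.
- $z^+$: $\max\{z,0\}$.
- $\wedge,\ \vee$: the componentwise minimum and maximum.

## Section 3. Duality and Cuts.

A *feasible cut* is a vector $C\in[0,T]^{\mathcal N}$ with $C(m)\ge C(n)$ for every arc $(m,n)$. Let $F(C)=\sum_n s(n,C(n))$. A feasible cut is *optimal* if it minimizes $F$. If $C$ and $D$ are feasible, then so are $C\wedge D$ and $C\vee D$, and

$$F(C)+F(D)=F(C\wedge D)+F(C\vee D).\tag{4}$$

**Lemma 1 (Weak Duality).** For every feasible flow and every feasible cut,

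$$F(C)+\sum_n x(n,0)=\sum_n x(n,C(n))+\sum_{(m,n)\in\mathcal A}\big[y(m,n,C(m))-y(m,n,C(n))\big].\tag{5}$$

All terms on the right are non-negative. Hence if the left side is at most zero, then the flow and the cut are both optimal.

**Proof.** Add the equations (1), taking $t=C(n)$ at node $n$, and use (2). □

We also need cuts at a single instant. A set $U\subseteq\mathcal N$ is *closed* if no arc enters it. A cut is feasible exactly when all the sets $\{n:C(n)>t\}$ are closed. Unions and intersections of closed sets are closed. So for $v\in\mathbb R^{\mathcal N}$ there is a smallest closed set minimizing $v(U)$, which we call $U(v)$. For vectors $a,c\ge0$ let

$$f(a,c)=\min_{U\text{ closed}}\,[\,a(U)+c(\mathcal N\setminus U)\,].\tag{6}$$

This is the largest amount that supplies $a$ can deliver to demands $c$. The minimum is attained at $U(a-c)$. Note that $f(a,0)=0$, and that $f(a,c)=a(\mathcal N)$ if $c\ge a$.

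**Lemma 2.**

(a) If $v\le v'$, then $U(v')\subseteq U(v)$.

(b) For every vector $\delta\ge0$, the increment $f(a,c+\delta)-f(a,c)$ lies between $0$ and $\delta(\mathcal N)$. It is non-decreasing in $a$ and non-increasing in $c$.

**Proof.** Let $U=U(v)$ and $U'=U(v')$. Since $v(U\cup U')\ge v(U)$, we have $v'(U'\setminus U)\ge v(U'\setminus U)\ge0$. Thus $U\cap U'$ also minimizes $v'$, which proves (a).

The function $\theta\mapsto f(a,c+\theta\delta)$ is a minimum of finitely many affine functions. Integrating its slope gives

$$f(a,c+\delta)-f(a,c)=\int_0^1\delta\big(\mathcal N\setminus U(a-c-\theta\delta)\big)\,d\theta ,$$

and (b) follows from (a). □

We use two classical theorems.

*Gale (1957).* A vector $v$ is the net outflow vector of some non-negative static flow in $\mathcal G$ if and only if $v(\mathcal N)=0$ and $v(U)\ge0$ for all closed $U$.

*Edmonds (1970).* Let $\chi$ be a submodular function on the subsets of a finite set $E$, with $\chi(\emptyset)=0$. A *base* is a vector $w$ with $w(S)\le\chi(S)$ for all $S$ and $w(E)=\chi(E)$. For every $d\in\mathbb R^E$ there is a base $w$ with $\sum_e(d_e-w_e)^+=\max_S\,[d(S)-\chi(S)]$. The algorithm of Schrijver (2000) finds such a base and a maximizing set with polynomially many arithmetic operations and evaluations of $\chi$.

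## Section 4. Solving (P) with a Priority List.

Regard every supply rate as zero before time $0$. Each change in a rate is then a *rise* or a *fall*, and there are at most $B$ changes. Let $a_n(t)$ be the sum of the rises at node $n$ up to time $t$.

We view a fall $e$ of size $\gamma_e$, at node $n_e$ and time $b_e$, as a *customer* who consumes at rate $\gamma_e$ from $b_e$ until $T$. Its total demand is $d_e=\gamma_e(T-b_e)$. If $E$ is the set of customers, then

$$s(n,t)=\int_0^t a_n(u)\,du-\sum_{e\in E:\ n_e=n}\gamma_e\,(t-b_e)^+ .\tag{7}$$

The idea is to deliver to customer $e$ during the whole horizon, even before $b_e$, but never faster than $\gamma_e$. Its stock then rises until $b_e$ and falls afterwards. So the stock is non-negative at all times if it is non-negative at times $0$ and $T$, and only the total delivery matters.

Define

$$\rho(c)=\int_0^T f(a(t),c)\,dt,\qquad c^S=\sum_{e\in S}\gamma_e\mathbf 1_{n_e}\quad(S\subseteq E).$$

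By Lemma 2(b), the function $S\mapsto\rho(c^S)$ is submodular.

A *priority list* is a sequence of *shares* $(e_k,\delta_k)$ with $\delta_k\ge0$, in which the shares of each customer $e$ add up to $\gamma_e$. We write $n_k=n_{e_k}$ and $c^k=\sum_{i\le k}\delta_i\mathbf 1_{n_i}$. The *yield* of share $k$ is $\rho(c^k)-\rho(c^{k-1})$.

**Lemma 3.** Let $E\neq\emptyset$, and let $\rho$ be any continuous function with $\rho(0)=0$. Suppose that $w(S)\le\rho(c^S)$ for all $S\subseteq E$, with equality for $S=E$. Then there is a priority list with at most $2|E|-1$ shares in which the yields of each customer $e$ add up to $w_e$.

**Proof.** We use induction on $|E|$. One customer needs one share. Otherwise pick $e\in E$ and begin the list with a share $(e,\theta)$. What remains is a problem of the same form, with the function

$$\rho_\theta(c)=\rho(\theta\mathbf 1_{n_e}+c)-\rho(\theta\mathbf 1_{n_e}),$$

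in which $e$ has rate $\gamma_e-\theta$ and target $w_e-\rho(\theta\mathbf 1_{n_e})$.

The slack in the inequality for a set containing $e$ does not depend on $\theta$. For a non-empty set $S\subseteq E\setminus\{e\}$ the slack is $\rho_\theta(c^S)-w(S)$, which is non-negative at $\theta=0$. At $\theta=\gamma_e$ the slack of $E\setminus\{e\}$ is $w_e-\rho(c^{\{e\}})\le0$. By continuity there is a $\theta$ at which all slacks are non-negative and some non-empty $S\subseteq E\setminus\{e\}$ has slack zero.

The hypothesis now holds for the customers in $S$, with the function $\rho_\theta$. It also holds for those in $E\setminus S$, with the function $\rho_\theta(c^S+\cdot)-\rho_\theta(c^S)$. Append their two lists in this order. The total length is at most $1+(2|S|-1)+(2|E\setminus S|-1)=2|E|-1$. □

**The Priority Algorithm**

Input: The network $\mathcal G$ and the functions $s(n,t)$.

Output: The functions $x(n,t)$ and $y(m,n,t)$.

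**Step 1: Allocate the Supply.** Find a base $w$ of $S\mapsto\rho(c^S)$ with

$$\sum_{e\in E}(d_e-w_e)^+=\max_S\,[d(S)-\rho(c^S)].\tag{8}$$

**Step 2: Build the List.** Apply Lemma 3, or start with the empty list if $E=\emptyset$. Then, for each node $n$, append one share for a *surplus customer* $e$ with $n_e=n$, $\gamma_e=a_n(T)$ and $b_e=T$. Let $K$ be the length of the list.

**Step 3: Compute the Horizontal Flows.** Serve share $k$ at the rate

$$g_k(t)=f(a(t),c^k)-f(a(t),c^{k-1}).$$

Set $x_e(0)=(d_e-w_e)^+$ for $e\in E$, and $x_e(0)=0$ for the surplus customers. Let

$$x_e(t)=x_e(0)+\sum_{k:\,e_k=e}\int_0^t g_k(u)\,du-\gamma_e(t-b_e)^+,\qquad x(n,t)=\sum_{e:\,n_e=n}x_e(t).\tag{9}$$

**Step 4: Compute the Vertical Flows.** Between consecutive rises, let the rates of $y$ be a non-negative static flow with net outflows

$$v_n(t)=a_n(t)-\sum_{k:\,n_k=n}g_k(t).$$

**Theorem 1.** On every network, The Priority Algorithm computes an optimal solution of (P), and its initial stock equals $-\min_C F(C)$. The function $x(n,\cdot)$ is convex on every interval on which $s(n,\cdot)$ is convex. The number of maximal intervals on which $x(n,\cdot)$ is positive is at most two plus the number of falls at $n$.

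**Proof.** We first check feasibility. By Lemma 2(b), each $g_k$ is a non-decreasing step function with values in $[0,\delta_k]$. Hence $x_e$ is non-decreasing on $[0,b_e]$ and non-increasing on $[b_e,T]$. The integral of $g_k$ over $[0,T]$ is the yield of share $k$, so $x_e(T)=(w_e-d_e)^+\ge0$ for $e\in E$. Therefore $x\ge0$.

Since $c^K\ge a(t)$, the rates $g_k(t)$ add up to the total supply rate $\sum_n a_n(t)$. So the $v_n(t)$ add up to zero. Now let $U$ be closed, and delete from the list all shares at nodes outside $U$. By Lemma 2(b), this does not lower the rate of any remaining share. The new rates add up to $f(a(t),c)$ for a vector $c$ that vanishes outside $U$. By (6) this is at most $\sum_{n\in U}a_n(t)$, so $\sum_{n\in U}v_n(t)\ge0$. By Gale's theorem Step 4 can be carried out, and (7) and (9) give (1).

Next we prove optimality. Let $S$ attain the maximum in (8), and let $U_t=U(a(t)-c^S)$. These closed sets shrink as $t$ grows. Let $C(n)$ be the length of the initial time interval during which $n\in U_t$. Then $C$ is a feasible cut, and by (7) and (6),

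$$F(C)\le\int_0^T\sum_{n\in U_t}a_n(t)\,dt+\sum_{e\in S}\gamma_e\big(T-C(n_e)\big)-d(S)=\rho(c^S)-d(S)=-\sum_nx(n,0).$$

By Lemma 1 equality holds, and the flow and the cut are optimal.

Finally, the integrals in (9) are convex because the $g_k$ are non-decreasing. So $x(n,\cdot)$ is convex on any interval whose interior contains no fall at $n$. A convex function cannot be positive between two zeros. Hence each maximal interval on which $x(n,\cdot)$ is positive contains $0$, $T$, or a fall at $n$. □

The algorithm needs only polynomially many arithmetic operations. One evaluation of $\rho$ takes $O(B)$ static minimum cuts, so the only issue is finding $\theta$ in Lemma 3. We use the Newton-type iteration described by Schlöter, Skutella and Tran (2021, Section 3).

Start with $\theta=\gamma_e$ and $S=E\setminus\{e\}$. While some subset of $S$ has negative slack, replace $S$ by a subset of least slack, and lower $\theta$ until the slack of $S$ is zero. The slack is submodular, and by Lemma 2(b) its increments do not decrease when $\theta$ is lowered. So, as in Lemma 2(a), some set of least slack always lies inside $S$. The set $S$ shrinks strictly in every round after the first, so there are at most $|E|$ rounds. Each new $\theta$ is the root of a piecewise linear function with $O(B)$ pieces. These pieces are found with $O(B)$ minimum cuts, because $f(a,c+\theta\mathbf 1_n)$ is the smaller of two affine functions of $\theta$, one for $n\in U$ and one for $n\notin U$.

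**Example 3.** Let $T=2$. Node 3 supplies at rate 1 and has arcs to nodes 1 and 2, each of which consumes at rate 1 during $[1,2]$. There are two customers, and $w=d=(1,1)$. Neither order of the unsplit customers works, since the first one would receive everything. Lemma 3 gives the list $(1,\frac12),(2,1),(1,\frac12)$, which is served at the rates $\frac12,\frac12,0$. The stocks on bars 1 and 2 peak at time 1, and bar 3 holds no stock.

## Section 5. Counting the Breakpoints.

Number the rises $j=1,\dots,J$ in order of time, breaking ties arbitrarily. Let $m_j$ be the node of rise $j$, and let $a^j$ be the supply vector after the first $j$ rises. We say that share $k$ and rise $j$ *interact* if

$$f(a^j,c^k)-f(a^j,c^{k-1})\ne f(a^{j-1},c^k)-f(a^{j-1},c^{k-1}).\tag{10}$$

Let $I$ be the number of interacting pairs. By (9), a breakpoint of $x(n,\cdot)$ is either a fall at $n$ or a jump of some $g_k$ with $n_k=n$. In the second case $k$ interacts with a rise at that time. Also $K\le2|E|+N$ and $|E|+J\le B$. Therefore

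$$\beta(x)\le B+I,\qquad K+J\le3B.\tag{11}$$

A single rise can interact with many shares. The next lemma limits how often this can happen.

**Lemma 4.** For each interacting pair $(k,j)$ one can choose a path $P(k,j)$ from $n_k$ to $m_j$, possibly a single node, so that $P(k,j)$ and $P(k',j')$ have no node in common whenever $k<k'$ and $j>j'$.

**Proof.** Let

$$U^-=U(a^j-c^{k-1}),\qquad U^+=U(a^{j-1}-c^k),\qquad D(k,j)=U^+\setminus U^- .$$

By Lemma 2(a), each of the four minima in (10) is attained by a closed set between $U^-$ and $U^+$. For $W\subseteq D(k,j)$, the set $U^-\cup W$ is closed exactly when no arc enters $W$ from $D(k,j)\setminus W$. This condition splits over the connected components of the subgraph induced by $D(k,j)$.

So at these four points $f(a,c)$ equals one fixed linear function of $(a,c)$ plus one term for each component. The term of a component depends only on the coordinates in that component. The linear function contributes equally to both sides of (10), and so does the term of any component that misses $n_k$ or $m_j$. Hence some component contains both nodes. Choose $P(k,j)$ inside it.

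If $k<k'$ and $j>j'$, then $a^{j-1}-c^k\ge a^{j'}-c^{k'-1}$. By Lemma 2(a),

$$D(k,j)\subseteq U(a^{j-1}-c^k)\subseteq U(a^{j'}-c^{k'-1}),$$

and the last set is disjoint from $D(k',j')$. □

**Theorem 2.** The flow computed by The Priority Algorithm satisfies $\beta(x)\le4\,\mathrm{td}(\mathcal G)\,B$. If $\mathcal G$ is a tree, it also satisfies $\beta(x)\le19\,\mathrm{str}(\mathcal G)\,B$.

**Proof.** Take a forest that attains the treedepth. Every path of $\mathcal G$ contains a node that is an ancestor of all its nodes in this forest, counting a node as its own ancestor. Assign $(k,j)$ to this node of $P(k,j)$.

Let $K_n$ and $J_n$ be the numbers of shares and rises at descendants of $n$. By Lemma 4, the pairs assigned to $n$ form a chain in a grid with $K_n$ rows and $J_n$ columns. So there are at most $K_n+J_n$ of them. Summing over $n$ gives $I\le\mathrm{td}(\mathcal G)(K+J)$, and the first bound follows from (11).

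Now let $\mathcal G$ be a rooted tree. A node has at most one child of its own order. So the maximal connected sets of nodes of equal order are paths, which we call *branches*. The path from any node to the root meets at most $\mathrm{str}(\mathcal G)$ branches. Assign $(k,j)$ to the branch that contains the node of $P(k,j)$ nearest to the root.

Fix a branch $Q$ and number its nodes consecutively. Let $K_Q$ and $J_Q$ count the shares and rises whose paths to the root meet $Q$. Let $\alpha_k$ and $\omega_j$ be the first nodes of $Q$ on these paths. If $(k,j)$ is assigned to $Q$, then $P(k,j)$ contains the segment of $Q$ between $\alpha_k$ and $\omega_j$.

**Claim:** At most $3K_Q+2J_Q$ of the pairs assigned to $Q$ have $\alpha_k\le\omega_j$.

**Proof of the Claim:** Arrange these pairs in rows $k$ and columns $j$. At most $2K_Q+2J_Q$ of them are first or last in their row or column. Let $(k,j)$ be any other pair, and let $(k,j')$ be a different pair in its row.

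Choose a pair $(k',j)$ in its column, with $k'>k$ if $j'>j$ and with $k'<k$ if $j'<j$. By Lemma 4, $P(k,j')$ and $P(k',j)$ are disjoint. The first path contains the segment $[\alpha_k,\omega_{j'}]$. The second contains $\omega_j$, and $\omega_j\ge\alpha_k$. Hence $\omega_{j'}<\omega_j$. So $(k,j)$ has strictly the largest value of $\omega$ in its row, and each row contains at most one such pair. **End of Proof of the Claim.**

The same count applies to the pairs with $\alpha_k\ge\omega_j$. Summing over the branches gives $I\le6\,\mathrm{str}(\mathcal G)(K+J)$, and the second bound follows from (11). □

## Section 6. Lower Bounds.

An instance usually has many optimal flows, because stock can be shifted from one bar to another. The next lemma uses a quantity that all of them share, namely the total stock held between two optimal cuts.

**Lemma 5.** Let $C^0\le C^1\le\dots\le C^L$ be optimal cuts. Let $C^{i,t}(n)$ be the point of $[C^{i-1}(n),C^i(n)]$ nearest to $t$, and let $X_i(t)=F(C^{i,t})$. For every optimal flow, the total number of breakpoints of $X_1,\dots,X_L$ is at most $2\beta(x)$.

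**Proof.** By Theorem 1, all terms on the right of (5) vanish for each $C^i$. The cut $C^{i,t}=C^{i-1}\vee(t\wedge C^i)$ is feasible. For an arc $(m,n)$, let $u=C^{i,t}(n)$ and $u'=C^{i,t}(m)$, so that $u\le u'$. There are three cases.

- If $u<t$, then $u=C^i(n)$, and $[u,u']\subseteq[C^i(n),C^i(m)]$.
- If $u'>t$, then $u'=C^{i-1}(m)$, and $[u,u']\subseteq[C^{i-1}(n),C^{i-1}(m)]$.
- Otherwise $u=u'$.

In each case $y(m,n,u)=y(m,n,u')$. So by (5), $X_i(t)$ differs from $\sum_n x(n,C^{i,t}(n))$ by a constant.

Let $t$ be a breakpoint of $X_i$. Then it is a breakpoint of the term of some node $n$ in this sum. The interval $[C^{i-1}(n),C^i(n)]$ must have positive length and contain $t$. If $t$ is interior to it, then $t$ is a breakpoint of $x(n,\cdot)$. If $t$ is an endpoint, then $x(n,t)=0$. Were the non-negative function $x(n,\cdot)$ affine near $t$, it would vanish near $t$, and so would the term. So $t$ is a breakpoint of $x(n,\cdot)$ in this case too.

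For given $n$ and $t$, at most two of the intervals of positive length contain $t$. □

We now turn Lemma 5 into a static criterion. A *test* on $\mathcal G$ consists of a vector $\lambda\in\mathbb R^{\mathcal N}$ and $r\ge2$ distinct *terminal* nodes $p_0,\dots,p_{r-1}$, no two of which are joined by a directed path. Indices of terminals are read modulo $r$. For a set $S$ of terminals let

$$\mu(S)=\min\{\lambda(U):\ U\text{ is closed and its set of terminals is }S\}.$$

The nodes that can reach $S$ form one such set $U$. Let $U_S$ be the smallest minimizer. Taking the union and intersection of two minimizers shows that $U_S\subseteq U_{S'}$ whenever $S\subseteq S'$.

For distinct terminals $p$ and $p'$, let $Z$ be the set of terminals that come strictly after $p$ and strictly before $p'$ in the cyclic order. The ordered pair $(p,p')$ is *strict* if

$$\mu(Z\cup\{p\})+\mu(Z\cup\{p'\})-\mu(Z)-\mu(Z\cup\{p,p'\})\ne0.\tag{12}$$

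**Lemma 6.** If $\mathcal G$ has a test with $r$ terminals and $R$ strict pairs, then $\beta^*(\mathcal G,B)\ge RB/(8r)$ for all $B\ge10N$.

**Proof.** Let $q$ be the largest integer with $N+2r(q+1)\le B$. Since $r\le N$, we have $2rq>B-5N\ge B/2$. Put $L=r(q+1)$ and $T=L+1$. The *stops* of terminal $p_l$ are the integers in $[1,L]$ that are congruent to $l$ modulo $r$.

We first build a chain of cuts in which the terminals advance in rotation. For $i=r,\dots,L$ let

$$S^i(t)=\{p_l:\ i-r<l\le i,\ l>t\},$$

and define $C^i$ by $\{n:C^i(n)>t\}=U_{S^i(t)}$ for $0\le t<T$. These are feasible integer cuts, and $C^{i-1}\le C^i$. The only terminal at which $C^{i-1}$ and $C^i$ differ is $p_i$, which advances from stop $i-r$ to stop $i$. For any cut, $\lambda\cdot C=\int_0^T\lambda(\{n:C(n)>t\})\,dt$. So $C^i$ minimizes $\lambda\cdot C$ among the feasible cuts that agree with it at the terminals.

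Next we define the data. For each terminal $p$, let $\phi_p$ be zero at its first stop, and define it at later stops by

$$\phi_{p_i}(i)-\phi_{p_i}(i-r)=-\lambda\cdot(C^i-C^{i-1}).$$

Interpolate linearly between stops and extend by constants beyond them. Then add $M$ times the distance to the nearest stop of $p$, where $M$ is large. For other nodes let $\phi_n=0$. Set $s(n,t)=\lambda_nt+\phi_n(t)-\phi_n(0)$. These data have at most $N+2r(q+1)\le B$ pieces.

All the cuts $C^i$ have the same value $F_0$. Moreover, any feasible cut that agrees with some $C^i$ at the terminals has value at least $F_0$.

**Claim:** The cuts $C^i$ are optimal.

**Proof of the Claim:** All breakpoints of the data are multiples of $\frac12$, and the constraints $C(m)\geq C(n)$ are totally unimodular. So some optimal cut $C$ consists of multiples of $\frac12$. A terminal that is not at a stop costs at least $M/2$, so for large $M$ every terminal of $C$ is at a stop.

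The cut $C\vee C^L$ therefore agrees with $C^L$ at the terminals, and (4) gives $F(C)\ge F(C\wedge C^L)$. Similarly, $(C\wedge C^i)\vee C^{i-1}$ agrees at the terminals with $C^{i-1}$ or with $C^i$. So (4) gives $F(C\wedge C^i)\ge F(C\wedge C^{i-1})$. Finally $C\wedge C^r$ agrees with $C^r$ at the terminals. Hence $F(C)\ge F_0$. **End of Proof of the Claim.**

We apply Lemma 5 to this chain. Let $r<i\le L$ and $i-r<l\le i$. On the interval $(l-1,l)$ the slope of $X_i$ is

$$\mu(\{p_l,\dots,p_i\})-\mu(\{p_l,\dots,p_{i-1}\})+\phi_{p_i}'(t).$$

For $l<i$, the difference of the first two terms changes at time $l$ exactly when $(p_l,p_i)$ is strict. Inside $(i-r,i)$ the last term changes only at the midpoint. It drops by $2M$ there, which is too much to be cancelled when $M$ is large. So each strict pair $(p_l,p_i)$ gives a breakpoint of $X_i$.

Each ordered pair of terminals occurs for $q$ values of $i$. Hence every optimal flow has $\beta(x)\ge qR/2\ge RB/(8r)$. □

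Tests can be transferred between networks in two ways, without changing $r$ or $R$.

*Reversal.* Reverse all arcs and negate $\lambda$. The closed sets are replaced by their complements. Up to a constant, the new $\mu$ of a set of terminals is the old $\mu$ of the complementary set. So $(p,p')$ is strict in the new test exactly when $(p',p)$ was strict in the old one.

*Contraction.* Suppose that $\mathcal G'$ is obtained from $\mathcal G$ by contracting arcs, and that $\mathcal G'$ has a test. In each contracted class, let one node of $\mathcal G$ carry the value of $\lambda$ and the terminal label. For each contracted arc $(m,n)$, add $M'(\mathbf 1_m-\mathbf 1_n)$ to $\lambda$. This charges a closed set $M'$ for each contracted arc that leaves it. For large $M'$ the minimizers are unions of classes, so $\mu$ is unchanged.

**Lemma 7.** For all integers $h,\kappa\ge1$ there is a network $\mathcal G_{h,\kappa}$ without directed circuits that has a test with $R/r\ge h(\kappa+1)/2$. It has treewidth at most $2\kappa$, and between $2^h$ and $\kappa^22^{h+1}$ nodes. The network $\mathcal G_{h,1}$ is the complete binary tree of height $h$, with all arcs directed away from the root.

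**Proof.** Label the leaves of that tree with the residues modulo $2^h$, so that the leaves below each node of depth $j$ form a residue class modulo $2^j$. Take $\kappa$ copies of the tree. For each internal node $z$ of the tree and each pair of copies, add a new node with arcs to those two copies of $z$.

The bounds on the number of nodes are immediate. For a tree decomposition, use bags that hold all copies of a node and of its parent, together with one added node at a time.

The terminals are the pairs (leaf label, copy), in lexicographic order, so $r=\kappa2^h$. Let $\lambda\equiv1$. Then $\mu(S)$ is the number of nodes that can reach $S$. The left side of (12) is therefore the number of nodes that can reach both $p$ and $p'$ but no terminal in $Z$.

Take a leaf $\ell$, a depth $j$ with $0\le j<h$, and copies $i\le i'$. Let $z$ be the ancestor of $\ell$ at depth $j$. The pair $p=(\ell-2^j,i')$, $p'=(\ell,i)$ is strict. If $i=i'$, the witness is copy $i$ of $z$. If $i<i'$, it is the node added for $z$, $i$ and $i'$. This gives $2^hh\kappa(\kappa+1)/2$ distinct strict pairs. □

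**Theorem 3.** For every tree $\mathcal G$ with arbitrarily directed arcs and every $B\ge10N$,

$$\tfrac1{40}\,\mathrm{str}(\mathcal G)\,B\le\beta^*(\mathcal G,B)\le19\,\mathrm{str}(\mathcal G)\,B.$$

**Proof.** The upper bound is Theorem 2. Putting all breakpoints of the data at one node and using (3) gives $\beta^*\ge B-N\ge0.9B$. So we may assume that $\mathrm{str}(\mathcal G)\ge10$.

Consider the ways of contracting the subtree of a node $n$ to a complete binary tree whose root contains $n$. Let $h^+(n)$ be the greatest height that can be obtained with all arcs directed away from the root. Let $h^-(n)$ be the greatest height with all arcs directed toward it. Neither number decreases from a node to its parent.

We show by induction on $i\geq0$ that $h^+(n)+h^-(n)\ge i$ if $n$ has order at least $2i+1$. The case $i=0$ is trivial. A node $n$ of order at least $2i+3$ has four proper descendants of order at least $2i+1$ whose subtrees are disjoint. Suppose that $h^+(n)+h^-(n)\le i$. Then all four descendants have the same values of $h^+$ and $h^-$ as $n$.

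Two of the four are joined to their parents by arcs of the same direction. Keep these two arcs and the two subtrees below them, and contract the rest into $n$. Contracting the two subtrees suitably now gives a tree that exceeds the height $h^+(n)$ or $h^-(n)$, a contradiction.

So $\mathcal G$ contracts to $\mathcal G_{h,1}$ or to its reversal, for some $h\ge(\mathrm{str}(\mathcal G)-2)/4$. By Lemmas 6 and 7, $\beta^*\ge hB/8\ge\mathrm{str}(\mathcal G)B/40$. □

**Theorem 4.** The following bounds hold for all $B\ge10N$, on networks without directed circuits.

(a) For every $\kappa\ge1$ there are arbitrarily large networks of treewidth at most $2\kappa$ with $\beta^*(\mathcal G,B)\ge\kappa B\log_2N/64$.

(b) There are arbitrarily large networks of maximum degree four with $\beta^*(\mathcal G,B)\ge NB/(16\log_2N)$.

**Proof.** For (a), take $\mathcal G_{h,\kappa}$ with $2^h\ge\kappa$. Then $\log_2N\le4h$, and Lemmas 6 and 7 give the bound.

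For (b), we define networks $W_r$ for $r=2^h$. The network $W_1$ is a single input node. The network $W_r$ consists of inputs $p_0,\dots,p_{r-1}$ and two copies of $W_{r/2}$, whose inputs we call $p_i^\vee$ and $p_i^\wedge$. For $0\le i<r/2$, there are arcs from $p_i^\vee$ to $p_i$ and $p_{i+r/2}$, and arcs from these two nodes to $p_i^\wedge$.

The nodes lie in levels $0,\dots,h$, so $N=r(h+1)$, and all degrees are at most four. Arcs join consecutive levels only. The arcs between a node and the previous level either all leave that node or all enter it. So there is no directed circuit.

The terminals are the nodes of level $0$, and $\lambda=0$ there. Let $\lambda=r/2$ at the nodes $p_i^\vee$ and $\lambda=-r/2$ at the nodes $p_i^\wedge$, and continue recursively. Thus $|\lambda|=r/2^j$ on level $j\ge1$.

Let $z_j$ be the indicator vector of a node set on level $j$. Let $\Phi_j(z_{j-1})$ assign to each $\vee$-node of level $j$ the maximum of $z_{j-1}$ over its two neighbors on level $j-1$, and to each $\wedge$-node the minimum. The set is closed exactly when, for all $j$, we have $z_j\ge\Phi_j(z_{j-1})$ at the $\vee$-nodes and $z_j\le\Phi_j(z_{j-1})$ at the $\wedge$-nodes.

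For any $z_0^*$, the recursion $z_j^*=\Phi_j(z_{j-1}^*)$ therefore defines a closed set. In particular no terminal can reach another, so we have a test.

We claim that $z^*$ attains $\mu$. Let $z$ be a closed set with $z_0=z_0^*$, and let $\varepsilon_j=\|z_j-\Phi_j(z_{j-1})\|_1$. The map $\Phi_j$ does not increase $\ell_1$ distances, so by induction

$$\|\Phi_j(z_{j-1})-z_j^*\|_1\le\varepsilon_1+\dots+\varepsilon_{j-1}.$$

Each deviation of $z_j$ from $\Phi_j(z_{j-1})$ has the same sign as $\lambda$. Hence

$$\lambda\cdot(z-z^*)\ \ge\ \sum_{j=1}^h\frac r{2^j}\Big(\varepsilon_j-\sum_{i<j}\varepsilon_i\Big)\ =\ \sum_{j=1}^h\varepsilon_j\ \ge\ 0 .$$

Next we show by induction on $h$ that $\mu(S)=m(r-m)$ if $S$ consists of $m$ cyclically consecutive terminals. This holds for $r=1$. In $z^*$, the inputs of the two copies of $W_{r/2}$ are again cyclic intervals, of lengths $\min\{m,r/2\}$ and $(m-r/2)^+$. Level 1 contributes $\frac r2\min\{m,r-m\}$. So the total is

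$$\tfrac r2m+m\big(\tfrac r2-m\big)\quad\text{if } m\le \tfrac r2,\qquad\qquad \tfrac r2(r-m)+\big(m-\tfrac r2\big)(r-m)\quad\text{if } m\ge \tfrac r2 .$$

Both expressions equal $m(r-m)$.

This function is strictly concave in $m$, so all $r(r-1)$ ordered pairs are strict. For $h\geq1$ we have $r\ge N/\log_2N$, and Lemma 6 gives $\beta^*\ge(r-1)B/8\ge NB/(16\log_2N)$. □

## Section 7. Conclusions.

With piecewise constant rates, no capacities and no lags, the worst-case size of the most economical optimal flow on a tree is determined, up to a constant factor, by how deeply the tree branches. The lengths of its paths and the directions of its arcs do not matter. In the scheduling application of Joneja and Roundy, serial jobs need only $O(B)$ breakpoints, and so do jobs with a bounded number of nested assembly or splitting stages.

Three questions remain open.

1. Can flows of the size given by Theorem 2 be computed on trees in nearly linear time? Our construction relies on repeated submodular minimization.
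2. Is $\beta^*=O(B)$ for all networks of bounded pathwidth? When there are cycles, Theorem 2 gives only $O(B\log N)$.
3. What is the worst case over all networks with $N$ nodes? It lies between the orders $NB/\log N$ and $NB$.

## References

Anderson, E. J., P. Nash and A. B. Philpott (1982). A class of continuous network flow problems. *Mathematics of Operations Research* 7, 501–514.

Batcher, K. E. (1968). Sorting networks and their applications. *AFIPS Spring Joint Computer Conference*, 307–314.

Bodlaender, H. L., J. R. Gilbert, H. Hafsteinsson and T. Kloks (1995). Approximating treewidth, pathwidth, frontsize, and shortest elimination tree. *Journal of Algorithms* 18, 238–255.

Chawla, S. and K. Sheridan (2026). Brief announcement: A special case of maximum flow over time with network changes. arXiv:2605.00277.

Chen, S., S. Chen, S. Gao, Z. Jiang, D. Ma and W. Yang (2026). Generalized flows over time: Complexity, structure and algorithm. arXiv:2611.02481.

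Edmonds, J. (1970). Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, Gordon and Breach, 69–87.

Fleischer, L. (2001). Universally maximum flow with piecewise-constant capacities. *Networks* 38, 115–125.

Fleischer, L. and M. Skutella (2007). Quickest flows over time. *SIAM Journal on Computing* 36, 1600–1630.

Gale, D. (1957). A theorem on flows in networks. *Pacific Journal of Mathematics* 7, 1073–1082.

Hoppe, B. and É. Tardos (2000). The quickest transshipment problem. *Mathematics of Operations Research* 25, 36–62.

Joneja, D. and R. Roundy. A continuous-time network flow problem arising from machine scheduling: An algorithm. Manuscript, Columbia University and Cornell University.

Lipton, R. J. and R. E. Tarjan (1979). A separator theorem for planar graphs. *SIAM Journal on Applied Mathematics* 36, 177–189.

Megiddo, N. (1974). Optimal flows in networks with multiple sources and sinks. *Mathematical Programming* 7, 97–107.

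Ogier, R. G. (1988). Minimum-delay routing in continuous-time dynamic networks with piecewise-constant capacities. *Networks* 18, 303–318.

Rimoldi, B. and R. Urbanke (1996). A rate-splitting approach to the Gaussian multiple-access channel. *IEEE Transactions on Information Theory* 42, 364–375.

Schlöter, M., M. Skutella and K. V. Tran (2021). A faster algorithm for quickest transshipments via an extended discrete Newton method. arXiv:2108.06239.

Schrijver, A. (2000). A combinatorial algorithm minimizing submodular functions in strongly polynomial time. *Journal of Combinatorial Theory, Series B* 80, 346–355.

Shapley, L. S. (1961). On network flow functions. *Naval Research Logistics Quarterly* 8, 151–158.

Topkis, D. M. (1978). Minimizing a submodular function on a lattice. *Operations Research* 26, 305–321.

Wilber, R. (1989). Lower bounds for accessing binary search trees with rotations. *SIAM Journal on Computing* 18, 56–67.
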